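# Momentum-Net: Short and self-contained convergence proof for general majorizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-Net is an iterative neural network for inverse problems that alternates image refining, extrapolation, and a majorized reconstruction step. Its main convergence theorem, due to Chun, Huang, Lim, and Fessler, states that every limit point satisfies a critical point condition and a fixed-point condition. The original proof treats convex and nonconvex costs separately, using lemmas from two earlier papers. It then proves continuity of a proximal mapping separately for two classes of majorizers. This paper gives a one-page proof with neither case split and no imported lemma. A single variational inequality yields descent, criticality, and the fixed-point property in turn. The proof also covers non-diagonal iteration-wise majorizers and larger momentum, and it needs no lower bound on the cost. For refiners that are jointly continuous in their input and parameters, it removes the non-expansiveness assumption.

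**Index Terms.** Iterative neural network, inverse problems, extrapolation, majorization, variational inequality, fixed point.

## 1 Introduction

Iterative neural networks (INNs) solve imaging problems by alternating a trained image refiner with a model-based image reconstruction (MBIR) update. The refiner may change at every iteration and need not be a proximal mapping, so convergence results from optimization do not apply directly. Chun, Huang, Lim, and Fessler [1] introduced Momentum-Net and proved that its limit points are critical points and fixed points, under two asymptotic conditions on the refiners. We know of no other proof of that theorem, and this paper simplifies theirs.

### 1.1 Notation

We work in $\mathbb R^N$, identifying a complex image with its real and imaginary parts. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a symmetric matrix $A\succ0$, we write $\|v\|_A^2=\langle Av,v\rangle$. The projection onto a nonempty closed convex set $\mathcal X$ in this norm is
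$$P^A_{\mathcal X}(v)=\operatorname*{argmin}_{u\in\mathcal X}\|u-v\|_A^2 .$$
The measurements are fixed and omitted from the notation. Section numbers of [1] refer to its arXiv version.

### 1.2 From block-wise optimization to Momentum-Net

Given a data-fit $f$, a weight $\gamma>0$, and a refined image $z$, the MBIR problem is
$$\min_{x\in\mathcal X}F(x;z),\qquad F(x;z)\triangleq f(x)+\frac\gamma2\|x-z\|^2. \tag{P0}$$
Block proximal gradient methods with extrapolation [4], [5] and their versions with majorization matrices [2], [3] update each block of variables by a minimization. Momentum-Net keeps this update for $x$ and obtains $z$ from a neural network. The proof in [1] follows the block-wise analysis and has two stages.

### 1.3 Challenges in the existing proof: Descent

The first stage [1, §A.4] shows that the increments of $x$ are square-summable. It uses [2, Lem. S.1] for convex $F$ and a different estimate from [3, §S.3] for nonconvex $F$, and it sums each inequality separately. A third argument treats the increments of $z$.

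For a fixed objective, a more economical estimate is known. Beck and Teboulle [6, Lem. 2.3] give a three-point inequality for convex problems. Bonettini, Porta, and Ruggiero [7, Lem. 2.4] give it in a variable metric, and Wen, Chen, and Pong [8, Lem. 3.1] treat convex and nonconvex costs together in a fixed metric. Hien, Phan, and Gillis [9] give a general inertial framework in which every block minimizes a surrogate. These works do not include a refining network.

### 1.4 Challenges in the existing proof: Passing to the limit

The second stage [1, §A.5] shows that the iteration map is continuous. For diagonal majorizers, it extends a continuity theorem for proximal mappings [10, Thm. 2.26] by separability. For a fixed majorizer, it uses a subdifferential chain rule and resolvents of monotone operators. The theorem is stated only for these two classes of majorizers.

### 1.5 Contributions and organization of the paper

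This paper proves the theorem of [1] from the optimality condition of the MBIR step and Taylor's formula. Three observations shorten the argument.

1. In the norm of the *scaled* majorizer, one estimate covers convex and nonconvex costs, and the scaling factor drops out.
2. The given limit point supplies the lower bound needed to sum that estimate. The same sum bounds the refined images, so their increments need not be studied.
3. At a pair of equal iterates, the MBIR step is stationary exactly when the critical point condition holds, *whatever the majorizer*. Continuity of the iteration map is therefore unnecessary.

The individual tools are classical. The closest earlier argument is [8, Lems. 3.1–3.4], from which we take the form of the descent estimate and the idea of passing to the limit in the optimality condition. The use of a summable error to absorb the change of $z$ comes from [1]. Our contribution is the resulting short proof for Momentum-Net, together with the hypotheses that it removes.

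§2 states the algorithm, assumptions, and results. §3 gives two examples showing that conditions we retain are needed. The appendices contain complete proofs.

## 2 Momentum-Net: Where one variational inequality suffices

### 2.1 Motivation: Projected gradient step as a variational inequality

This section records the one fact about projections that we use. The convex function $u\mapsto\frac12\|u-w+A^{-1}g\|_A^2$ has gradient $g+A(p-w)$ at $p$. Its first-order optimality condition on $\mathcal X$ says that, for $p\in\mathcal X$,
$$p=P^A_{\mathcal X}(w-A^{-1}g)\iff\langle g+A(p-w),\,u-p\rangle\ge0\quad\forall u\in\mathcal X. \tag{1}$$
When $p=w$, the matrix $A$ disappears from the right-hand side.

### 2.2 Architecture

This section recalls the iteration of [1]. Fix $\rho\in(0,1)$ and $\lambda\ge1$, and start from $x^{(0)}=x^{(-1)}$, which need not lie in $\mathcal X$. We are given refiners $\mathcal R_{\theta^{(i)}}$, symmetric majorization matrices $M^{(i)}$, and extrapolation matrices $E^{(i)}$. Write
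$$\widetilde M^{(i)}=\lambda M^{(i)},\qquad F_i=F(\cdot\,;z^{(i)}).$$

**Algorithm 1** (Momentum-Net [1])**.** For $i=0,1,\ldots$, perform image refining, extrapolation, and MBIR:
$$z^{(i+1)}=(1-\rho)x^{(i)}+\rho\,\mathcal R_{\theta^{(i+1)}}(x^{(i)}), \tag{Alg.1.1}$$
$$\acute x^{(i+1)}=x^{(i)}+E^{(i+1)}\big(x^{(i)}-x^{(i-1)}\big), \tag{Alg.1.2}$$
$$x^{(i+1)}=P_{\mathcal X}^{\widetilde M^{(i+1)}}\Big(\acute x^{(i+1)}-\big(\widetilde M^{(i+1)}\big)^{-1}\nabla F_{i+1}(\acute x^{(i+1)})\Big). \tag{Alg.1.3}$$

Let $\mathcal A^M_{\mathcal R_\theta}$ denote one iteration with refiner $\mathcal R_\theta$ and majorizer $M$, viewed as the map $(x^{(i)},x^{(i-1)})\mapsto(x^{(i+1)},x^{(i)})$. Its value at a pair of equal entries does not depend on the extrapolation matrix.

### 2.3 Relations to previous works

**Example 1** (Extrapolated projected gradient [8])**.** Take $\rho=1/2$ and $\mathcal R_\theta(u)=2c-u$ for a fixed vector $c$. Then $z^{(i)}=c$ for all $i\ge1$, and both asymptotic conditions below hold with zero error. With scalar $M^{(i)}$ and $E^{(i)}$, Algorithm 1 is the extrapolated projected gradient method for $F(\cdot\,;c)$.

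Every proof of the theorem of [1] must therefore cover this classical method. Our proof adds only a few lines to the usual argument for that special case.

### 2.4 Convergence analysis

#### 2.4.1 Preliminaries

The following two definitions are from [1, §2.4.1].

**Definition 2** (Asymptotically nonexpansive paired operators)**.** The refiners have this property if, for some summable sequence $\epsilon^{(i)}\ge0$,
$$\|\mathcal R_{\theta^{(i+1)}}(u)-\mathcal R_{\theta^{(i)}}(v)\|^2\le\|u-v\|^2+\epsilon^{(i+1)}\qquad\forall u,v,\ \forall i\ge1. \tag{2}$$

**Definition 3** (Asymptotic block-coordinate minimizer)**.** The refined images have this property if, for some summable sequence $\Delta^{(i)}\ge0$,
$$\|z^{(i+1)}-x^{(i)}\|^2\le\|z^{(i)}-x^{(i)}\|^2+\Delta^{(i+1)}\qquad\forall i\ge1. \tag{3}$$

We take $\mathcal R_\theta(u)$ to be continuous in $\theta$ for each fixed $u$, as it is for both architectures in [1]. This convention is implicit in [1], whose proof passes from $\theta^{(i_j+1)}\to\bar\theta$ to the limit operator $\mathcal R_{\bar\theta}$. The fixed-point statement is false without it (Example 9). We use it once, to identify a limit as $\mathcal R_{\bar\theta}(\bar x)$.

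#### 2.4.2 Assumptions

Set $\sigma=0$ if $F$ is convex in $x$, and $\sigma=1$ otherwise.

- *Assumption 1)* The function $f$ is continuously differentiable on $\mathbb R^N$, and $\mathcal X$ is nonempty, closed, and convex.

- *Assumption 2)* There are constants $0<m_{\min}\le m_{\max}$ such that, for all $i\ge1$, we have $m_{\min}I\preceq M^{(i)}\preceq m_{\max}I$ and
$$\|\nabla F_i(u)-\nabla F_i(v)\|_{(M^{(i)})^{-1}}\le\|u-v\|_{M^{(i)}}\qquad\forall u,v\in\mathbb R^N.$$

- *Assumption 3)* For some $\delta\in[0,1)$ and all $i\ge1$,
$$(1+\sigma)\,(E^{(i+1)})^TM^{(i+1)}E^{(i+1)}\preceq\delta^2M^{(i)}. \tag{4}$$

- *Assumption 4)* Conditions (2) and (3) hold, and $\{\theta^{(i)}\}$ is bounded.

Each of these follows from the assumption with the same number in [1, §2.4.2]. Only Assumption 3 needs checking. For convex $F$, (4) is the bound in [1]. For nonconvex $F$, [1] requires
$$(E^{(i+1)})^TM^{(i+1)}E^{(i+1)}\preceq\frac{\delta^2(\lambda-1)^2}{4(\lambda+1)^2}M^{(i)},$$
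which implies (4) because the coefficient is at most $\delta^2/4$. We omit the further requirements in [1] that $F$ be bounded below, that a fixed point exist, and that $E^{(i)}\succeq0$.

#### 2.4.3 Main convergence results

This section states one bound and then derives the theorem from it. Define
$$s_i\triangleq\|x^{(i)}-x^{(i-1)}\|^2_{\widetilde M^{(i)}},\qquad i\ge1 .$$

**Proposition 4** (Energy bound)**.** *Suppose that Assumptions 1–3 and (3) hold. Then there is a constant $C$ such that, for all $n\ge1$,*
$$2f(x^{(n)})+\gamma\|x^{(n)}-z^{(n)}\|^2+(1-\delta^2)\sum_{i=1}^ns_i\le C. \tag{5}$$

*Proof.* See §A.1.

**Theorem 5** (Limit points are critical points and fixed points)**.** *Suppose that Assumptions 1–4 hold, and let $x^{(n)}\to\bar x$ along a subsequence. Then $z^{(n)}$ and $\theta^{(n+1)}$ converge along a further subsequence. For any such further subsequence, with limits $\bar z$ and $\bar\theta$, we have $\bar x\in\mathcal X$ and*
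$$\langle\nabla F(\bar x;\bar z),\,u-\bar x\rangle\ge0\qquad\forall u\in\mathcal X. \tag{6}$$
*Moreover, for every symmetric $\bar M\succ0$, and in particular for every limit point of $\{M^{(i)}\}$,*
$$\mathcal A^{\bar M}_{\mathcal R_{\bar\theta}}(\bar x,\bar x)=(\bar x,\bar x). \tag{7}$$

*Proof.* See §A.2.

The main theorem of [1, §2.4.3] asserts (6) and (7) when the majorizers are either all equal or all diagonal. Its proof takes $\bar z$ and $\bar\theta$ along the same indices as we do. Theorem 5 thus contains that theorem in full.

**Corollary 6** (Non-expansiveness is unnecessary)**.** *If $(\theta,u)\mapsto\mathcal R_\theta(u)$ is jointly continuous, then Theorem 5 holds without (2), with $\theta^{(n)}$ in place of $\theta^{(n+1)}$.*

**Corollary 7** (Convergence of all iterates; cf. [1, §2.4.3])**.** *In the setting of Theorem 5 or Corollary 6, suppose that $\{x^{(i)}\}$ is bounded. Let $\mathcal S$ be the set of points of $\mathcal X$ that satisfy (6) and (7) for some limit points $\bar z$ and $\bar\theta$. Then $\operatorname{dist}(x^{(i)},\mathcal S)\to0$. If distinct points of $\mathcal S$ are at least some $\eta>0$ apart, then $x^{(i)}$ converges to a point of $\mathcal S$.*

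*Proof of Corollaries 6–7.* See §A.3.

### 2.5 Benefits of the new proof

The table compares the two proofs step by step.

| Step | Proof in [1] | This paper |
|---|---|---|
| Descent | Two cases, resting on lemmas from [2] and [3] | One estimate, (A.2) |
| Increments of $z$ | Shown to be square-summable | Not needed |
| Critical point | Continuity of the proximal mapping, in two cases | Limit in (1) |
| Fixed point | Continuity of the whole iteration map | (1) with $p=w$ |

The shorter proof also widens the guarantee for each module.

- *Refining module:* Both architectures in [1] are jointly continuous, so Corollary 6 applies to them. This is relevant in practice. The estimates of $\epsilon^{(i)}$ in the light-field experiment [1, Fig. 3(b2)] do not reach zero, and training for non-expansiveness reduced accuracy in [11].

- *Extrapolation module:* For nonconvex $F$ and a fixed majorizer, (4) allows $E^{(i)}=\beta I$ for any $0\le\beta<1/\sqrt2$, even with $\lambda=1$. This matches the threshold of [8] for equal upper and lower curvature bounds. The nonconvex condition in [1] forces $\beta<(\lambda-1)/(2\lambda+2)$.

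- *MBIR module:* The majorizers may be non-diagonal and iteration-dependent at the same time.

## 3 Examples and discussion

This section shows that neither (3) nor continuity in $\theta$ can be dropped. Both examples use $\mathcal X=\mathbb R$, $M^{(i)}=\lambda=1$, and $E^{(i)}=0$.

**Example 8** (Condition (3) is needed)**.** Let $f(x)=-x^2/2$, $\gamma=2$, $\rho=3/4$, and $\mathcal R_\theta(u)=-u$, with $\theta^{(i)}$ constant. Then $F(x;z)=x^2/2-2xz+z^2$ is convex and bounded below in $x$. Every assumption except (3) holds, and $0$ is a fixed point. The iteration gives
$$z^{(i+1)}=-x^{(i)}/2,\qquad x^{(i+1)}=2z^{(i+1)}=-x^{(i)} .$$
Starting from $x^{(0)}=1$, the limit points are $\pm1$, and neither is a fixed point.

**Example 9** (Continuity in $\theta$ is needed)**.** Let $f=0$ and $\gamma=1$, so that $x^{(i+1)}=z^{(i+1)}$. Set $\mathcal R_\theta\equiv0$ for $\theta\ne0$, set $\mathcal R_0\equiv1$, and take $\theta^{(i)}=1/i$ and $x^{(0)}=0$. All iterates are zero, and every assumption listed in [1] holds. However, $\bar\theta=0$ and $\mathcal A^1_{\mathcal R_0}(0,0)=(\rho,0)$, so (7) fails.

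## 4 Conclusions

The convergence theorem for Momentum-Net follows from three uses of the variational inequality (1). Testing it at the previous iterate gives descent, taking its limit gives criticality, and reading it in reverse gives the fixed point. For jointly continuous refiners, the block-coordinate minimizer condition is the only one of the two asymptotic conditions that is needed. A natural direction for future work is a training method that guarantees this condition.

# Appendices

## A.1 Proof of Proposition 4

Fix $i\ge1$, and abbreviate
$$x=x^{(i)},\quad w=\acute x^{(i+1)},\quad p=x^{(i+1)},\quad A=\widetilde M^{(i+1)},\quad G=F_{i+1},\quad g=\nabla G(w).$$
Note that $x\in\mathcal X$, because $i\ge1$. For any $v\in\mathbb R^N$,
$$G(v)-G(w)-\langle g,v-w\rangle=\int_0^1\big\langle\nabla G(w+t(v-w))-g,\ v-w\big\rangle\,dt .$$
By the Cauchy–Schwarz inequality, Assumption 2, and $\lambda\ge1$, the integrand is at most $t\|v-w\|_A^2$ in absolute value. The left-hand side is nonnegative if $G$ is convex. Hence
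$$-\sigma\|v-w\|_A^2\le2\big[G(v)-G(w)-\langle g,v-w\rangle\big]\le\|v-w\|_A^2. \tag{A.1}$$
Subtract the lower bound at $v=x$ from the upper bound at $v=p$, and then apply (1) with $u=x$:
$$\begin{aligned}
2G(p)-2G(x)&\le2\langle g,p-x\rangle+\|p-w\|_A^2+\sigma\|x-w\|_A^2\\
&\le2\langle A(p-w),x-p\rangle+\|p-w\|_A^2+\sigma\|x-w\|_A^2\\
&=(1+\sigma)\|x-w\|_A^2-\|x-p\|_A^2\\
&\le\delta^2s_i-s_{i+1}.
\end{aligned} \tag{A.2}$$
The equality expands $\|(x-p)+(p-w)\|_A^2$, and the last inequality uses (Alg.1.2) and (4).

Condition (3) gives $2G(x)\le2F_i(x)+\gamma\Delta^{(i+1)}$. Therefore
$$2F_{i+1}(x^{(i+1)})+s_{i+1}\le2F_i(x^{(i)})+\delta^2s_i+\gamma\Delta^{(i+1)} .$$
Summing over $i=1,\ldots,n-1$ gives (5), with $C=2F_1(x^{(1)})+s_1+\gamma\sum_{i\ge2}\Delta^{(i)}$. ∎

## A.2 Proof of Theorem 5

*First, we bound the sequences.* Along the given subsequence, $f(x^{(n)})\to f(\bar x)$. The other two terms in (5) are nonnegative, so they are bounded along it. Thus $z^{(n)}$ is bounded along the subsequence, and $\sum_{i\ge1}s_i<\infty$. Since $\{\theta^{(i)}\}$ is also bounded, there is a further subsequence on which $z^{(n)}\to\bar z$ and $\theta^{(n+1)}\to\bar\theta$. Fix any such subsequence, and take all limits below along it.

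By Assumption 2, (Alg.1.2), and (4), for $n\ge2$,
$$m_{\min}\|x^{(n)}-x^{(n-1)}\|^2\le s_n,\qquad m_{\min}\|\acute x^{(n)}-x^{(n-1)}\|^2\le s_{n-1}. \tag{A.3}$$
Hence $x^{(n-1)}\to\bar x$ and $\acute x^{(n)}\to\bar x$. Also $\bar x\in\mathcal X$, since $\mathcal X$ is closed.

*Second, we prove (6).* By (1) and (Alg.1.3), every $u\in\mathcal X$ satisfies
$$\big\langle\nabla f(\acute x^{(n)})+\gamma(\acute x^{(n)}-z^{(n)})+\widetilde M^{(n)}(x^{(n)}-\acute x^{(n)}),\ u-x^{(n)}\big\rangle\ge0 .$$
The matrices $\widetilde M^{(n)}$ are bounded and $\nabla f$ is continuous, so the limit of this inequality is (6).

*Third, we prove (7).* By (2),
$$\|\mathcal R_{\theta^{(n+1)}}(\bar x)-\mathcal R_{\theta^{(n)}}(x^{(n-1)})\|^2\le\|\bar x-x^{(n-1)}\|^2+\epsilon^{(n+1)}\to0 .$$
Taking the limit in $z^{(n)}=(1-\rho)x^{(n-1)}+\rho\,\mathcal R_{\theta^{(n)}}(x^{(n-1)})$ therefore gives
$$\bar z=(1-\rho)\bar x+\rho\lim\mathcal R_{\theta^{(n+1)}}(\bar x)=(1-\rho)\bar x+\rho\,\mathcal R_{\bar\theta}(\bar x). \tag{A.4}$$
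Now run one iteration from $(\bar x,\bar x)$ with $\mathcal R_{\bar\theta}$ and any symmetric $\bar M\succ0$. Refining returns $\bar z$, by (A.4). Extrapolation returns $\bar x$, since the momentum is zero. MBIR returns $\bar x$, because (6) is the right-hand side of (1) with $p=w=\bar x$ and $g=\nabla F(\bar x;\bar z)$. This is (7). ∎

## A.3 Proofs of Corollaries 6–7

For Corollary 6, choose the further subsequence in §A.2 so that $\theta^{(n)}\to\bar\theta$. Condition (2) was used only to obtain $\bar z=(1-\rho)\bar x+\rho\,\mathcal R_{\bar\theta}(\bar x)$. Joint continuity gives $\mathcal R_{\theta^{(n)}}(x^{(n-1)})\to\mathcal R_{\bar\theta}(\bar x)$, and hence the same identity. ∎

For Corollary 7, the sequence $\{x^{(i)}\}$ is bounded and all its limit points lie in $\mathcal S$, so $\operatorname{dist}(x^{(i)},\mathcal S)\to0$. Choose $a_i\in\mathcal S$ with $\|x^{(i)}-a_i\|\to0$. A limit point exists, so $s_i\to0$ by §A.2, and (A.3) gives $\|a_{i+1}-a_i\|\to0$. If distinct points of $\mathcal S$ are at least $\eta$ apart, then $a_i$ is eventually constant, and $x^{(i)}$ converges to that constant. ∎
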